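# Linear Self-Attention Takes a Least-Squares Gradient Step with Two Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Oswald et al. (2023) proved that one softmax-free attention head, acting on tokens that each hold an input and its label, can reproduce a gradient descent step on the least-squares loss of its context. We give a shorter proof of their full statement, which covers any initial weight matrix, any learning rate, vector labels, and both context and test tokens. Our keys and values are the tokens themselves. The query matrix erases the label, the output projection takes the residual, and the proof is one matrix product. We also show that, for a nonzero learning rate, every head with square weights that performs this update on all data has at least two weight matrices that are not multiples of the identity. The simplification is modest: it regroups the known identity and introduces no new mechanism.

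## 1 Introduction

A Transformer can adapt its predictions to examples in its prompt while its parameters stay fixed. One proposed explanation is that the forward pass runs a learning algorithm. The basic exact result in this direction is Proposition 1 of von Oswald et al. (2023), by which a single linear self-attention layer can carry out a step of gradient descent (GD) for linear regression. Its proof specifies four weight matrices, transforms the tokens into keys, values and queries, and evaluates a sum of outer products in block form.

In this paper we ask how much of that computation is needed. Our contributions are the following:

- We prove the proposition with the key and value matrices both equal to the identity. What remains is to multiply the residuals by the inner products of the inputs (Section 2).
- For a nonzero learning rate, we show that no head with square weights performs the same update on all data with fewer non-identity matrices. Unless inputs and labels are both scalar, all such heads have the same two weight products up to rescaling (Section 3).

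The underlying identity is old. A linear layer trained by GD has a dual form in which inputs act as keys and error signals as values (Aizerman et al., 1964; Irie et al., 2022), and Dai et al. (2023) applied this to in-context learning. Schlag et al. (2021) identified linear attention with fast weight programming. Sun et al. (2024, Theorem 1) recover linear attention from batch GD started at zero. The proposition studied here asks in addition that fixed weights extract the errors from the tokens and write the update back into every token.

The closest proofs merge the four matrices into two products, as do Ahn et al. (2023), Mahankali et al. (2024) and Zhang et al. (2024). In particular, Mahankali et al. write the prediction in terms of the second-moment matrix of the tokens, and we take that viewpoint from them. Their check of the gradient step treats the test token, with scalar labels and zero initial weights. Ahn et al. (Lemma 1), Cheng et al. (2024, Proposition 1) and Ott (2026, Lemma 2.4.9) treat several layers, again with scalar labels and a zero start.

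We should be plain about the size of the advance. Our proof is shorter than the original, which is the only proof of the full statement that we know. It is more general than the one-step calculation of Mahankali et al., but in their special case it is essentially that calculation. We have not found a proof that rests on a different idea.

## 2 Linear self-attention needs *no* key or value transformation to take a gradient step

Let $N,N_x,N_y\ge1$ and $d=N_x+N_y$. A token is a column vector $e=(x,y)\in\mathbb R^d$, with input $x\in\mathbb R^{N_x}$ and label $y\in\mathbb R^{N_y}$. We collect the context tokens $e_i=(x_i,y_i)$ in the matrix

$$E=[e_1,\dots,e_N]=\begin{pmatrix}X\\ Y\end{pmatrix}.$$

A one-head linear self-attention layer has weights $W_K,W_Q,W_V,P\in\mathbb R^{d\times d}$ and acts on a token by

$$e\leftarrow e+PVK^Tq,\qquad K=W_KE,\quad V=W_VE,\quad q=W_Qe. \tag{1}$$

As in von Oswald et al., the rule applies to the context tokens and to a test token $e_{N+1}$, and only the context supplies keys and values.

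### The gradient step

The loss of a linear model $W\in\mathbb R^{N_y\times N_x}$ on the context is

$$L(W)=\frac1{2N}\sum_{i=1}^N\|Wx_i-y_i\|^2=\frac1{2N}\|WX-Y\|_F^2 .$$

The term of $L(W+U)$ that is linear in $U$ is $\frac1N\langle (WX-Y)X^T,U\rangle_F$. Hence a step from $W_0$ with learning rate $\eta$ changes the weights by

$$\Delta W=-\eta\nabla L(W_0)=-\frac\eta N\,(W_0X-Y)X^T. \tag{2}$$

Subtracting $\Delta Wx_i$ from each label $y_i$ has the same effect on the residuals as adding $\Delta W$ to $W_0$. This change of labels is what the layer must perform.

### Two linear maps perform it

**Proposition 1** (von Oswald et al., 2023). *Fix $N$, $\eta\in\mathbb R$ and $W_0\in\mathbb R^{N_y\times N_x}$. There are weights $W_K,W_Q,W_V,P$, independent of the data, such that for every context and every token $e=(x,y)$,*

$$PVK^Tq=(0,\,-\Delta Wx). \tag{3}$$

*In particular, the layer sends $e_j$ to $(x_j,\,y_j-\Delta Wx_j)$ for $j=1,\dots,N+1$.*

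The weights we use are

$$W_K=W_V=I,\qquad W_Q(x,y)=(x,0),\qquad P(x,y)=\frac\eta N\,(0,\;W_0x-y). \tag{4}$$

The proof is in Appendix A.1. We add some comments on these weights and their uses.

- **Where they come from.** With $R=[W,\,-I]$, the loss is the quadratic form $\frac1{2N}\|RE\|_F^2$, whose gradient in $R$ is $\frac1N REE^T$. Attention with untransformed keys and values already computes $VK^T=EE^T$. So $P$ only has to supply $R$ at $W=W_0$, and $W_Q$ only has to discard the coordinates that belong to the frozen block $-I$.

- **What has been removed.** Both maps in (4) occur in the original proof. There the label is erased from keys and queries alike, the residual is taken by $W_V$, and $P$ is a scalar. Erasing the label from the keys is redundant, because the query has no label to pair it with. Moving the residual map into $P$ then leaves the context untouched, so no keys, values or block outer products have to be worked out.

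- **Predictions.** The test token $(x,-W_0x)$ becomes $(x,-(W_0+\Delta W)x)$. Its negated label is the prediction of the updated model.

- **Attending to the test token.** For a single layer, the test token may be admitted among the keys and values, whatever $W_0$ is. Initialize it as $(x,W_0x)$. Then $P$ annihilates it, so no update changes. From its output $(x,y')$, the linear readout $2W_0x-y'$ gives $(W_0+\Delta W)x$.

- **Several layers.** Let $W_{t+1}=W_t-\eta\nabla L(W_t)$, with $L$ the loss on the original context. Then $t$ copies of the layer (1), (4) send each token $(x,y)$ to $(x,\,y-(W_t-W_0)x)$. Indeed, if this holds for $t$, the current labels $Y_t$ satisfy $W_0X-Y_t=W_tX-Y$. By (2) and (3), the next layer subtracts $(W_{t+1}-W_t)x$ from the label.

## 3 Can fewer than two matrices suffice?

Von Oswald et al. note that the layer depends only on the products $PW_V$ and $W_K^TW_Q$, and that scaling them reciprocally changes nothing. We now ask what other freedom there is. Write $A^\star$ for the map $P$ in (4) and $B^\star$ for the map $W_Q$ in (4).

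**Proposition 2.** *Let $\eta\ne0$, and suppose that $W_K,W_Q,W_V,P\in\mathbb R^{d\times d}$ satisfy (3) for every context and every token.*

*(a) The products $PW_V$ and $W_K^TW_Q$ are nonzero and singular. Hence at least two of the four matrices are not multiples of the identity.*

*(b) If $(N_x,N_y)\ne(1,1)$, then $PW_V=sA^\star$ and $W_K^TW_Q=s^{-1}B^\star$ for some $s\ne0$.*

The proof is in Appendix A.2, and Proposition 1 does not depend on it. Part (b) is the counterpart, for this particular update, of the identifiability theorem of Henry et al. (2025, Section 3.1) for unmasked linear attention. They describe the same rescaling and the same kind of rank-one exception, and they also use unique factorization of polynomials.

The exception does occur. For $N_x=N_y=1$, the choice $PW_V(x,y)=(0,x)$ and $W_K^TW_Q(x,y)=\frac\eta N(W_0x,-x)$ also satisfies (3). It places the residual in the attention score and the input in the value.

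## 4 Discussion

Once keys and values are left as they are, the equivalence between a linear attention layer and a least-squares gradient step takes one matrix product to check. For $\eta\neq0$, Proposition 2 shows that the number of non-identity matrices cannot be reduced further. Outside the scalar case, it also shows that every construction is a factorization of the same two maps, up to scale. This is a statement about weights, and it gives no lower bound on the length of proofs.

Our results concern what a linear head can represent when each token holds both an input and its label. They say nothing about softmax attention or about the weights that training finds. For the latter question, see Ahn et al. (2023), Mahankali et al. (2024) and Zhang et al. (2024).

## A Appendix

### A.1 Proof of Proposition 1

Take the weights (4), so that $K=V=E$ and $q=(x,0)$. The columns of $PE$ are $\frac\eta N(0,\,W_0x_i-y_i)$, and $E^Tq=X^Tx$. Hence, by (2),

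$$PVK^Tq=(PE)(E^Tq)=\Big(0,\ \frac\eta N(W_0X-Y)X^Tx\Big)=(0,\,-\Delta Wx).\qquad\blacksquare$$

### A.2 Proof of Proposition 2

Put $A=PW_V$ and $B=W_K^TW_Q$, so that the layer adds $AEE^TBe$ to the token $e$. Choose the context $e_1=u$, with all other context tokens zero. The given weights and the weights (4) both satisfy (3) for every $e$, so

$$Auu^TB=A^\star uu^TB^\star\qquad\text{for all }u\in\mathbb R^d .$$

Define linear forms $a_k(u)=(Au)_k$ and $b_l(u)=(B^Tu)_l$, and define $a_k^\star,b_l^\star$ likewise. Entry by entry, we obtain the polynomial identities

$$a_kb_l=a_k^\star b_l^\star\qquad(1\le k,l\le d). \tag{5}$$

Call $1,\dots,N_x$ the input indices and the rest the label indices, and write $u=(x,y)$.

- The form $a^\star_k$ is zero at input indices. At label indices it runs through the entries of $\frac\eta N(W_0x-y)$.
- The form $b^\star_l$ is zero at label indices. At input indices it runs through the entries of $x$.

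Since $\eta\neq0$, the $d$ nonzero forms listed here are linearly independent. Fix a label index $k$ and an input index $l$. By (5), both $a_k$ and $b_l$ are nonzero.

*(a)* For an input index $m$, (5) gives $a_mb_l=0$, so $a_m=0$. For a label index $m$, it gives $a_kb_m=0$, so $b_m=0$. Thus $A$ has a zero row and $B$ has a zero column, while neither matrix vanishes. A nonzero singular matrix is not a product of two multiples of the identity. So each of the pairs $\{P,W_V\}$ and $\{W_K,W_Q\}$ contains a matrix that is not such a multiple.

*(b)* By unique factorization in (5), the forms $a_k,b_l$ are proportional to $a_k^\star,b_l^\star$, either in that order or in the opposite order. Suppose the order is opposite.

- If there is an input index $l'\ne l$, then $a_kb_{l'}=a_k^\star b_{l'}^\star$ shows that $b_l^\star$ divides $a_k^\star b_{l'}^\star$.
- If there is a label index $k'\ne k$, then $a_{k'}b_l=a_{k'}^\star b_l^\star$ shows that $a_k^\star$ divides $a_{k'}^\star b_l^\star$.

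One of these cases occurs because $(N_x,N_y)\ne(1,1)$. Each contradicts linear independence, since a linear form that divides a product of two nonzero linear forms is proportional to one of them.

Therefore $a_k=sa_k^\star$ and $b_l=s^{-1}b_l^\star$ for some $s\neq0$. For every $m$, cancelling $b_l^\star$ from $a_mb_l=a_m^\star b_l^\star$ gives $a_m=sa_m^\star$, and cancelling $a_k^\star$ from $a_kb_m=a_k^\star b_m^\star$ gives $b_m=s^{-1}b_m^\star$. Hence $A=sA^\star$ and $B=s^{-1}B^\star$. $\blacksquare$
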